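# On the Dimension of Consistent Pairwise Ranking Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Duchi, Mackey and Jordan (2010) showed that standard convex pairwise ranking losses are inconsistent even under their low-noise condition. We determine how far this obstruction extends when each item carries a vector in ℝᵏ instead of a single score. We consider losses that charge each comparison by the same convex, bounded-below function of the two items' vectors. Consistency on low-noise problems whose preference paths have at most h edges requires k ≥ h, for any decoder, once there are at least h + 2 items. Conversely, we construct a smooth, strongly convex pairwise loss with k = h + 1 that is consistent on all such problems, for any number of items. If only exact minimizers must be decoded correctly, the optimal dimension is exactly h, again for at least h + 2 items. If low noise is weakened to acyclicity, no dimension suffices for four items.

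---

A pairwise ranking method responds to the observation "i is preferred to j" by adjusting its predictions for i and j alone. Duchi et al. (2010, Theorems 11 and 12) proved that two broad families of convex losses of this kind can converge to the wrong ranking. This happens even when the mean preferences satisfy a reverse triangle inequality, which they call low noise. Their remedy is a linear loss with a regularizer on every item's score, including the items that were not compared. They close by suggesting that consistency be sought among losses that do not decompose along edges.

Their counterexamples concern losses with three features: convexity, decomposition along edges, and one number per item. We keep the first two and drop the third. Each item receives a vector uᵢ ∈ ℝᵏ, the observation that i beats j costs ϕ(uᵢ, uⱼ), and a decoder turns the vectors into a ranking. As in the scalar case, ϕ is the same for all pairs. The loss therefore cannot reserve a coordinate for each named opponent, and it is not evident that extra coordinates help.

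They do help, and the number required is governed by the *height* h of the problem, the number of edges in its longest path of strict mean preferences. With m ≥ h + 2 items, every convex pairwise loss of dimension below h is inconsistent on some low-noise problem of height at most h. In dimension h + 1 we give an explicit loss that is consistent on all of them. Its decoder computes one score from each item's own vector and sorts. For the entire low-noise class on m ≥ 3 items, the optimal dimension thus lies between m − 2 and m. Regularizing the uncompared items is unnecessary for consistency, but it saves a factor of about m in dimension.

Section 1 defines the model and presents three lemmas. Section 2 proves the lower bound and identifies two settings in which no dimension is enough. Section 3 constructs the consistent losses and relates the results to earlier work, and Section 4 concludes.

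## 1. Consistency for Vector-Valued Surrogates

We fix a query with m items. A label is a directed acyclic graph G on the items, with edge weights $a^G_{ij}\ge 0$. A distribution over finitely many labels determines

$$a_{ij}=\mathbb E\,a^G_{ij},\qquad D_{ij}=a_{ij}-a_{ji}.$$

The target risk of a ranking is the sum of $a_{ij}$ over the pairs for which j is ranked ahead of i. The *difference graph* has an edge i → j whenever $D_{ij}>0$. When it is acyclic, the optimal rankings are exactly those that place i ahead of j for every edge i → j. Unless a label is named, edges and paths refer to the difference graph.

**Definition 1.** *A distribution is* low-noise *(Duchi et al., 2010, Definition 8) if*

$$D_{il}\ge D_{ij}+D_{jl}\quad\text{whenever } i\to j\to l. \tag{1}$$

*Its difference graph is then transitive and acyclic. We write $\mathcal P(m,h)$ for the low-noise distributions on m items whose directed paths have at most h edges.*

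**Definition 2.** *A* convex pairwise loss of dimension k *has the form*

$$\varphi(\boldsymbol u,G)=\sum_{(i\to j)\in G}\phi_{a^G_{ij}}(u_i,u_j),\qquad \boldsymbol u=(u_1,\dots,u_m)\in(\mathbb R^k)^m,$$

*where, for each weight w, the function $\phi_w:\mathbb R^k\times\mathbb R^k\to\mathbb R$ is jointly convex and bounded below.*

For k = 1 this includes the bounded-below convex losses in Eqs. (9) and (13) of Duchi et al. (2010). Write $\phi=\phi_1$. Our constructions take $\phi_w=w\phi$ and allow arbitrary labels. Our negative results use only labels consisting of one edge of weight one. In both cases the conditional surrogate risk and its infimum are

$$W(a,\boldsymbol u)=\sum_{i,j}a_{ij}\,\phi(u_i,u_j),\qquad W^*(a)=\inf_{\boldsymbol u}W(a,\boldsymbol u). \tag{2}$$

Every nonzero nonnegative matrix with zero diagonal is a multiple of a distribution on single edges, so we work with unnormalized matrices. A sequence $\boldsymbol u^{(n)}$ is *minimizing* for a if $W(a,\boldsymbol u^{(n)})\to W^*(a)$.

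**Definition 3.** *A* decoder *is any map from $(\mathbb R^k)^m$ to rankings. A loss and decoder are* edge-consistent *on a class if, for every a in the class,*

$$W^*(a)<\inf\{W(a,\boldsymbol u):\boldsymbol u\text{ is decoded to a suboptimal ranking}\}.$$

*They are* minimizer-consistent *on the class if, for every a in it, $W(a,\cdot)$ attains its minimum and every minimizer is decoded to an optimal ranking.*

The first notion is Definition 2 of Duchi et al. (2010), with an arbitrary decoder in place of sorting. For bounded target losses, it is the pointwise condition under which vanishing excess surrogate risk implies vanishing excess target risk (Steinwart, 2007; Duchi et al., 2013, Proposition 2).

Our main way of refuting consistency is to make two items that must be ordered receive the same vector.

**Lemma 4.** *Let $\mathcal P$ be a class of matrices with acyclic difference graphs, closed under relabeling the items. Suppose some $a\in\mathcal P$ has a directed path from i to j and a minimizing sequence with $u_i^{(n)}=u_j^{(n)}$ for all n. Then no decoder is edge-consistent on $\mathcal P$. If the sequence is constant, no decoder is minimizer-consistent on $\mathcal P$.*

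**Proof** Let a′ be a with i and j exchanged. Then $W^*(a')=W^*(a)$ and $W(a',\boldsymbol u^{(n)})=W(a,\boldsymbol u^{(n)})$. The sequence is therefore minimizing for both matrices, but no ranking is optimal for both. □

To produce such sequences we merge items. Fix a partition of the items and weights $\lambda_i>0$. Write $a(S,S')=\sum_{i\in S,j\in S'}a_{ij}$ and $\lambda(S)=\sum_{i\in S}\lambda_i$. We call a *equitable* if, for all classes S and S′, possibly equal, and all $i\in S$,

$$a(i,S')=\frac{\lambda_i}{\lambda(S)}\,a(S,S'),\qquad a(S',i)=\frac{\lambda_i}{\lambda(S)}\,a(S',S). \tag{3}$$

The *quotient* $\bar a$ has entries $a(S,S')$. It may have a nonzero diagonal, for which Eq. (2) still makes sense.

**Lemma 5.** *If a is equitable, replacing each $u_i$ by the λ-weighted average over its class does not increase $W(a,\boldsymbol u)$. Consequently $W^*(a)=W^*(\bar a)$. There is a minimizing sequence whose members are constant on each class, and if a minimizer exists, one of this form exists.*

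We assume neither differentiability nor the existence of minimizers, so we need a substitute for gradients at an optimum. A *certificate* for a is a family of affine minorants of ϕ,

$$A_{ij}(u,v)=c_{ij}+\langle g_{ij},u\rangle+\langle g'_{ij},v\rangle\le\phi(u,v),$$

indexed by the support of a, such that $\sum a_{ij}A_{ij}(u_i,u_j)=W^*(a)$ for every $\boldsymbol u$.

**Lemma 6.**

*(i) Every nonnegative matrix has a certificate. If the matrix is equitable, $A_{ij}$ can be chosen to depend only on the classes of i and j.*

*(ii) Let $(A_{ij})$ be a certificate for a, and let $b\ge0$ be supported within the support of a. If $\sum b_{ij}A_{ij}(u_i,u_j)$ is constant in $\boldsymbol u$, then every minimizing sequence for a is minimizing for b.*

*(iii) Let $a^{(n)}\to a$, with all these matrices having the same support. Any sequence of certificates for the $a^{(n)}$ has a subsequence converging to a certificate for a.*

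Lemmas 5 and 6 follow from standard convexity arguments, which we give in Appendix A.

## 2. The Difficulty of Pairwise Consistency

### 2.1. Acyclic inconsistency

Acyclicity makes an optimal ranking easy to compute from D. It is nevertheless too weak for convex pairwise losses.

**Theorem 7.** *No convex pairwise loss, of any dimension and with any decoder, is edge-consistent or minimizer-consistent on all four-item distributions with acyclic difference graphs.*

**Proof** Let $a_{12}=a_{34}=a_{14}=a_{41}=2$ and $a_{23}=1$, with all other entries zero. The difference graph is the path 1 → 2 → 3 → 4.

Every comparison is between the classes {1, 3} and {2, 4}. The weights of wins and losses of the four items are (4, 2), (1, 2), (2, 1) and (2, 4), respectively. Hence a is equitable for these classes with λ = (2, 1, 1, 2). Apply Lemma 5, and then Lemma 4 to items 1 and 3. □

### 2.2. Low-noise inconsistency below the height

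We now prove the lower bound. We begin with tied items and lift them one at a time above those that remain. At each stage the loss needs a new direction in ℝᵏ to detect a preference between two of the remaining items. If each lift is small enough, the directions found earlier stay independent.

Until Theorem 10, let m = h + 2. Put $\lambda_i=m+i$, and let $B_s=\{s+1,\dots,m\}$ for $0\le s\le h-1$. The smallest block $B_{h-1}$ has three items. The following lemma, proved in Appendix A, supplies the tied starting point.

**Lemma 8.** *There are a symmetric matrix μ, with zero diagonal and positive off-diagonal entries, and positive numbers $\theta_j,\nu_s$ such that*

$$\mu_{jl}=\theta_j\lambda_l\quad(j\le h-1,\ l>j),\qquad \sum_{i\in B_s}\mu_{il}=\nu_s\lambda_l\quad(0\le s\le h-1,\ l\in B_s).$$

For $\varepsilon\in\mathbb R_+^{h-1}$, obtain $a(\varepsilon)$ from μ by adding $\varepsilon_j\lambda_l$ to entry (j, l) for all $j\le h-1$ and $l>j$. For these pairs $D_{jl}=\varepsilon_j\lambda_l$. Call ε *s-admissible* if $\varepsilon_j>0$ exactly when $j\le s$, and

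$$\varepsilon_i\lambda_l>\varepsilon_i\lambda_j+\varepsilon_j\lambda_l\qquad(i<j\le s,\ l>j). \tag{4}$$

In that case $a(\varepsilon)\in\mathcal P(m,h)$. By Lemma 8, for each $s'\ge s$ the matrix $a(\varepsilon)$ is equitable for the partition into $B_{s'}$ and singletons.

Call a certificate for $a(\varepsilon)$ *merged* if it depends only on the classes of the partition into $B_{h-1}$ and singletons. Merged certificates exist by Lemma 6(i). Let x = m − 1 and x′ = m. A merged certificate satisfies $A_{xj}=A_{x'j}$ and $A_{jx}=A_{jx'}$ for $1\le j\le h$, and we associate with it the vectors

$$\gamma_j=g_{xj}-g'_{jx}\in\mathbb R^k,\qquad 1\le j\le h.$$

**Lemma 9.** *Suppose the loss, with some decoder, is edge-consistent or minimizer-consistent on $\mathcal P(m,h)$. If ε is s-admissible, then every merged certificate for $a(\varepsilon)$ satisfies*

$$\gamma_{s+1}\notin\operatorname{span}\{\gamma_1,\dots,\gamma_s\}.$$

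**Proof** Write $a=a(\varepsilon)$, and suppose that $\gamma_{s+1}=\sum_{j\le s}\beta_j\gamma_j$. By Lemma 5, choose a minimizing sequence for a whose members are constant on $B_s$. In the minimizer-consistent case, take a constant sequence. We show that this sequence is also minimizing for a matrix in $\mathcal P(m,h)$ that has the edge x → x′.

Let $E_{ij}$ have entry 1 at (i, j), entry −1 at (j, i), and zeros elsewhere. Put $F_j=E_{xj}-E_{x'j}$. Since the certificate is merged,

$$\sum_{i,l}(F_j)_{il}\,A_{il}(u_i,u_l)=\langle\gamma_j,\,u_x-u_{x'}\rangle. \tag{5}$$

For small t > 0, the two matrices

$$b=a+t\Big(F_{s+1}-\sum_{j\le s}\beta_jF_j\Big),\qquad b'=a+t\,(E_{xx'}-F_{s+1})$$

have positive off-diagonal entries. By Eq. (5) and Lemma 6(ii), our sequence is minimizing for b.

The matrix $E_{xx'}-F_{s+1}=E_{xx'}+E_{x',s+1}+E_{s+1,x}$ is supported within $B_s$ and has zero row and column sums. Thus b′ is equitable for the partition into $B_s$ and singletons, with the same quotient as a. Lemma 5 gives $W^*(b')=W^*(a)$. The two risks agree along our sequence, so it is minimizing for b′ as well.

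Because $W^*(b+b')\ge W^*(b)+W^*(b')$, the sequence is minimizing for

$$q=\frac{b+b'}2=a+\frac t2\Big(E_{xx'}-\sum_{j\le s}\beta_jF_j\Big).$$

For small t, the edges of q are x → x′ and the pairs j → l with $j\le s$ and $l>j$. Its height is $s+1\le h$.

There are two kinds of two-edge path. For i → j → l with $i<j\le s$, inequality (1) is strict at t = 0 by Eq. (4). For j → x → x′ with $j\le s$, it is strict at t = 0 because $\varepsilon_j\lambda_{x'}>\varepsilon_j\lambda_x$. Hence $q\in\mathcal P(m,h)$ for small t. Items x and x′ have equal vectors along the sequence, which contradicts Lemma 4. □

**Theorem 10.** *Let h ≥ 1 and m ≥ h + 2. If a convex pairwise loss of dimension k, with any decoder, is edge-consistent or minimizer-consistent on $\mathcal P(m,h)$, then k ≥ h.*

**Proof** Items beyond the first h + 2 can be left out of all comparisons, so we take m = h + 2. We prove the following by induction on $s=0,\dots,h-1$: there is an s-admissible ε such that $\gamma_1,\dots,\gamma_{s+1}$ are linearly independent for *every* merged certificate of $a(\varepsilon)$.

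For s = 0, take ε = 0 and apply Lemma 9.

Suppose ε has the property for some $s<h-1$. Let $\varepsilon^\delta$ be ε with coordinate s + 1 raised to δ > 0. Since λ is strictly increasing, $\varepsilon^\delta$ is (s + 1)-admissible for small δ.

For all sufficiently small δ, every merged certificate of $a(\varepsilon^\delta)$ still has $\gamma_1,\dots,\gamma_{s+1}$ independent. Otherwise, take offending certificates along a sequence δ → 0. Being merged and being linearly dependent are closed conditions, so Lemma 6(iii) would give an offending certificate for $a(\varepsilon)$.

Fix such a small δ. Lemma 9 places $\gamma_{s+2}$ outside the span of $\gamma_1,\dots,\gamma_{s+1}$, which completes the induction. At s = h − 1 we have h independent vectors in ℝᵏ. □

The hard distributions need not be sparse or lopsided. When m = h + 2, we may instead use $\lambda_i=L+i$ with L large. The construction of Lemma 8 then gives $\mu_{ij}/L\to1$ for i ≠ j, and ε and t can be arbitrarily small. The bound k ≥ m − 2 therefore holds even if consistency is required only on the low-noise distributions in an arbitrarily small neighborhood of the uniform distribution on ordered pairs.

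### 2.3. Inconsistency of difference losses

The most direct vector analogue of a scalar pairwise loss is $\phi(u,v)=\psi(u-v)$. Under a condition satisfied by every strictly convex ψ, such losses fail in all dimensions, already at height one.

**Theorem 11.** *Let $\psi:\mathbb R^k\to\mathbb R$ be convex and bounded below, with $\psi(z)+\psi(-z)>2\psi(0)$ for all z ≠ 0. No decoder makes $\phi(u,v)=\psi(u-v)$ edge-consistent on $\mathcal P(4,1)$.*

**Proof** We may assume ψ ≥ 0. The convex function $\chi(z)=\psi(z)+\psi(-z)$ has the unique minimizer 0, so it has bounded sublevel sets. The same is then true of the sublevel sets of $\xi=\psi+\chi$. Define matrices $a^\delta$ and b by

$$\begin{aligned}
W(a^\delta,\boldsymbol u)&=\xi(u_1-u_2)+\chi(u_1-u_3)+\chi(u_2-u_4)+\delta\,\psi(u_4-u_3),\\
W(b,\boldsymbol u)&=\xi(u_1-u_2)+\xi(u_3-u_4),
\end{aligned}$$

where entry (i, j) is the coefficient of $\psi(u_i-u_j)$. For δ > 0, the edges of $a^\delta$ are 1 → 2 and 4 → 3. The edges of b are 1 → 2 and 3 → 4. Both matrices lie in $\mathcal P(4,1)$.

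Choose minimizers $\boldsymbol u^\delta$ for $a^\delta$, translated so that $u_2^\delta=0$. They are bounded for δ ≤ 1. Along a sequence δ → 0 they converge to a minimizer for $a^0$, which must have $u_2=u_4=0$ and $u_1=u_3\in\operatorname{argmin}\xi$. This limit also minimizes $W(b,\cdot)$.

Edge-consistency at $a^\delta$ forces each $\boldsymbol u^\delta$ to be decoded with 4 ahead of 3. These points thus form an incorrectly decoded minimizing sequence for b. □

## 3. Consistent Pairwise Losses

Let $d_i=\sum_j(a_{ij}+a_{ji})$ be the total weight of the comparisons involving i. Items with $d_i=0$ have no edges and do not affect W, so we discard them throughout this section.

Restricting a quadratic value regularizer to the two compared items gives $\phi(u,v)=v-u+(u^2+v^2)/2$. Its minimizer is $u_i=\sum_jD_{ij}/d_i$. The unknown factor $d_i$ spoils the order of these values, but it does not change their signs. At height one every edge runs from a positive value to a negative one, so this loss is edge-consistent there. For greater heights, we let later coordinates measure an item against groups of opponents selected by the signs of earlier coordinates.

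The difficulty is that all coordinates are optimized together, so later measurements disturb the coordinates on which they depend. We control this with

$$\omega(t)=\begin{cases}e^{-1/t},&t>0,\\0,&t\le0,\end{cases}$$

which satisfies $0\le\omega\le1$ and $|\omega'(t)|\le2|t|$. We write coordinates as superscripts. A *gate* is a function $\omega(\pm u^c)$ or $\omega(\pm v^c)$, and a *kernel* is a finite sum of finite products of gates, the empty product being 1. Given a kernel $K_c$ for each coordinate c, define

$$\begin{aligned}
\Psi(u,v)&=\sum_c\arctan(u^c)\,K_c(u,v),\\
\phi(u,v)&=\tfrac12\big(\|u\|^2+\|v\|^2\big)-\eta\,\big(\Psi(u,v)-\Psi(v,u)\big).
\end{aligned}\tag{6}$$

Let $f(t)=t(1+t^2)$.

**Lemma 12.** *There is η > 0, depending only on the kernels, for which ϕ is infinitely differentiable and ½-strongly convex, and the following hold. Let $\boldsymbol u$ minimize $W(a,\cdot)$, and put $\tau_i^c=\sum_jD_{ij}K_c(u_i,u_j)$.*

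*(i) $\operatorname{sign}u_i^c=\operatorname{sign}\tau_i^c$, where sign 0 = 0.*

*(ii) If the partial derivatives of all $K_{c'}(u_i,u_j)$ and $K_{c'}(u_j,u_i)$, j ≠ i, with respect to $u_i^c$ vanish at $\boldsymbol u$, then $f(u_i^c)=\eta\tau_i^c/d_i$.*

**Proof** The function Ψ is infinitely differentiable with bounded second derivatives. For small η, the Hessian of ϕ is therefore at least I/2. We have

$$W(a,\boldsymbol u)=\frac12\sum_id_i\|u_i\|^2-\eta\sum_{i\ne j}D_{ij}\Psi(u_i,u_j).$$

Stationarity in $u_i^c$ gives

$$d_iu_i^c-\eta R_i^c=\frac{\eta\,\tau_i^c}{1+(u_i^c)^2}, \tag{7}$$

where $R_i^c$ collects the terms in which a kernel is differentiated. Each such term is a product of $\pm D_{ij}$, a factor $\omega'(\pm u_i^c)$, and bounded factors. Since $\sum_j|D_{ij}|\le d_i$, we obtain $|R_i^c|\le Cd_i|u_i^c|$, with C depending only on the kernels.

Take ηC ≤ 1/2. The left side of Eq. (7) then has the sign of $u_i^c$, which proves (i). Under the hypothesis of (ii), $R_i^c=0$. □

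Low noise enters through the next observation, which is essentially contained in the proof of Lemma 14 of Duchi et al. (2010).

**Lemma 13.** *Suppose a is low-noise and i → j. For any weights $w_l\ge0$,*

$$\sum_lD_{il}w_l\ge\sum_lD_{jl}w_l.$$

*The inequality is strict if $w_i>0$, if $w_j>0$, or if $w_l>0$ for some l with j → l.*

**Proof** For $l\in\{i,j\}$ we have $D_{il}>D_{jl}$. If j → l or l → i, the same strict inequality follows from Eq. (1). In the remaining case $D_{il}\ge0\ge D_{jl}$. □

### 3.1. Exact minimizers in dimension h

Our first loss splits the items recursively, in the manner of quicksort.

**Theorem 14.** *Let h ≥ 1. Use Eq. (6) with coordinates 1, …, h, kernels*

$$K_l(u,v)=\prod_{r=1}^{l-1}\big[\omega(u^r)\omega(v^r)+\omega(-u^r)\omega(-v^r)\big],$$

*and η as in Lemma 12. Rank the items in decreasing lexicographic order of $(\operatorname{sign}u_i^1,\dots,\operatorname{sign}u_i^h)$. This loss and decoder are minimizer-consistent on $\mathcal P(m,h)$ for every m.*

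**Proof** A minimizer $\boldsymbol u$ exists by strong convexity. For a string $s\in\{+,-\}^l$ with $0\le l\le h$, put

$$w_s(u)=\prod_{r\le l}\omega(s_ru^r),\qquad C_s=\{i:w_s(u_i)>0\}.$$

If l < h and $i\in C_s$, then $K_{l+1}(u_i,v)=w_s(u_i)w_s(v)$. Lemma 12(i) gives

$$\operatorname{sign}u_i^{l+1}=\operatorname{sign}\sum_jD_{ij}w_s(u_j). \tag{8}$$

Thus every member of $C_{s+}$ has an edge to a member of $C_s$, and every member of $C_{s-}$ has an edge from a member of $C_s$. Any path within either set can therefore be lengthened within $C_s$. It follows that paths within $C_s$ have at most h − l edges. In particular, $C_s$ contains no edge when l = h.

Now let i → j, with both items in $C_s$. By Lemma 13, the sum in Eq. (8) is strictly larger for i than for j. So either $\operatorname{sign}u_i^{l+1}>\operatorname{sign}u_j^{l+1}$, or the two items lie together in $C_{s+}$ or in $C_{s-}$. Starting from the empty string, the second alternative cannot occur h times. Hence i is ranked ahead of j. □

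### 3.2. Edge-consistency in dimension h + 1

The preceding decoder relies on exact zeros, which approximate minimization does not preserve. To obtain edge-consistency we also use a ratio of two measurements, in which $d_i$ cancels. We read each measurement only on the side of zero where its gate is flat, so that Lemma 12(ii) makes it exact.

Let h ≥ 2. Name the h + 1 coordinates 0, +, −, 2, …, h − 1. For $\sigma\in\{+,-\}$, write $u^{\sigma,0}=u^0$, $u^{\sigma,1}=u^\sigma$, and $u^{\sigma,l}=u^l$ for l ≥ 2. Define the weights

$$w_l^\sigma(u)=\prod_{r=0}^{l-1}\omega(\sigma u^{\sigma,r}),\qquad 0\le l\le h-1,$$

and the kernels

$$K_0=1,\qquad K_\sigma(u,v)=w_1^\sigma(v),\qquad K_l(u,v)=\sum_{\sigma}w_1^\sigma(u)\,w_l^\sigma(v)\quad(2\le l\le h-1). \tag{9}$$

The loss is given by Eq. (6), with η as in Lemma 12.

For the decoder, write $[z]_+=\max\{z,0\}$. If $\sigma u^0\le0$, let $M^\sigma(u)=[f(-\sigma u^\sigma)]_+$. If $\sigma u^0>0$, let $M^\sigma(u)$ be the maximum of this number and

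$$\frac{[f(-\sigma u^l)]_+}{\omega(\sigma u^0)},\qquad 2\le l\le h-1.$$

We sort the items in decreasing order of $\alpha(u_i)$, where

$$\alpha(u)=2\operatorname{sign}(u^0)+\rho(u),\qquad \rho(u)=\frac{M^-(u)}{M^-(u)+M^+(u)}, \tag{10}$$

with the convention 0/0 = 0.

For the analysis, fix $a\in\mathcal P(m,h)$ and its minimizer $\boldsymbol u$. Put

$$t_i=\sum_jD_{ij},\qquad t_i^{\sigma,l}=\sum_jD_{ij}w_l^\sigma(u_j),\qquad C_l^\sigma=\{j:w_l^\sigma(u_j)>0\}.$$

In the notation of Lemma 12, $\tau_i^0=t_i=t_i^{\sigma,0}$ and $\tau_i^\sigma=t_i^{\sigma,1}$. For l ≥ 2 and $\sigma u_i^0>0$, we have $\tau_i^l=\omega(\sigma u_i^0)\,t_i^{\sigma,l}$. Part (i) of that lemma therefore gives $\operatorname{sign}u_i^0=\operatorname{sign}t_i$ and

$$C_{l+1}^\sigma=\{j\in C_l^\sigma:\sigma t_j^{\sigma,l}>0\},\qquad 0\le l\le h-2. \tag{11}$$

We measure the wins and the losses of item i by

$$P_i=\max_{1\le l\le h-1}[t_i^{-,l}]_+,\qquad N_i=\max_{1\le l\le h-1}[-t_i^{+,l}]_+.$$

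The next two lemmas show that these quantities order the items and that the decoder recovers their ratio.

**Lemma 15.** *If i → j, then $P_i>0$, $N_j>0$ and $P_iN_j>P_jN_i$.*

**Proof** Suppose $N_j=0$, so that $t_j^{+,l}\ge0$ for $1\le l\le h-1$. By transitivity and acyclicity, there is an item y with y → j and with no incoming edge. It has $t_y>0$, so $y\in C_1^+$.

If $y\in C_l^+$ with $1\le l\le h-2$, then Lemma 13 gives $t_y^{+,l}>t_j^{+,l}\ge0$, and Eq. (11) gives $y\in C_{l+1}^+$. Hence $y\in C_{h-1}^+$.

Item y contributes a negative term to $t_j^{+,h-1}$, which is nonnegative. So j has an edge to some member of $C_{h-1}^+$. By Eq. (11) and induction, every member of $C_l^+$ begins a path with l edges. We obtain a path with h + 1 edges beginning with y → j, a contradiction. Thus $N_j>0$. The same argument, with edges reversed and the two signs exchanged, gives $P_i>0$.

Lemma 13 gives $N_j\ge N_i$. If $P_j=0$, the last claim is now immediate. Otherwise, choose l with $P_j=t_j^{-,l}>0$. Then j has an edge to a member of $C_l^-$, so Lemma 13 gives $P_i\ge t_i^{-,l}>P_j$. Hence $P_iN_j>P_jN_j\ge P_jN_i$. □

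**Lemma 16.** *For every item i, $M^+(u_i)=\eta N_i/d_i$ and $M^-(u_i)=\eta P_i/d_i$.*

**Proof** The two statements are symmetric, and we prove the first. We begin with

$$[f(-u_i^+)]_+=\frac{\eta}{d_i}\,[-t_i^{+,1}]_+. \tag{12}$$

If $t_i^{+,1}\ge0$, both sides vanish by Lemma 12(i). Otherwise $u_i^+<0$. The only gate involving this coordinate is $\omega(u_i^+)$, whose derivative is zero there. Lemma 12(ii) gives Eq. (12).

Suppose $u_i^0>0$. We claim that, for $2\le l\le h-1$,

$$\frac{[f(-u_i^l)]_+}{\omega(u_i^0)}=\frac{\eta}{d_i}\,[-t_i^{+,l}]_+.$$

Again both sides vanish unless $u_i^l<0$. In that case the gate $\omega(u_i^l)$ has zero derivative, while $\omega(-u_i^l)$ occurs only in products containing $\omega(-u_i^0)=0$. Lemma 12(ii) proves the claim, and we conclude by taking the maximum over l.

Suppose instead that $u_i^0\le0$, so $t_i\le0$. By Lemma 13, any j with i → j has $t_j<0$. Thus $D_{ij}\le0$ for all $j\in C_1^+$. Since $0\le w_l^+\le w_1^+$ for l ≥ 1, the maximum defining $N_i$ is attained at l = 1. The result follows from Eq. (12). □

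**Theorem 17.** *For h ≥ 2, Eqs. (6) and (9) define a convex pairwise loss of dimension h + 1 whose edge function ϕ is infinitely differentiable and strongly convex. With the scores of Eq. (10), it is edge-consistent on $\mathcal P(m,h)$ for every m.*

**Proof** Strong convexity gives

$$W(a,\boldsymbol v)-W^*(a)\ge\frac14\sum_id_i\|v_i-u_i\|^2.$$

It therefore suffices to show, for each edge i → j, that $\alpha(v_i)>\alpha(v_j)$ whenever $(v_i,v_j)$ is close enough to $(u_i,u_j)$.

By Lemmas 15 and 16, the denominator of ρ is positive at both $u_i$ and $u_j$, and $\rho(u_i)>\rho(u_j)$. By Lemma 13, $t_i>t_j$. Hence $\operatorname{sign}u_i^0\ge\operatorname{sign}u_j^0$, and the two signs are not both zero. The score α is continuous at every point where $u^0\ne0$ and the denominator of ρ is positive. There are three cases.

*Both signs are nonzero.* Then $\alpha(u_i)>\alpha(u_j)$, and continuity gives the result.

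*We have $u_i^0>0=u_j^0$.* Here α is continuous at $u_i$, with value $2+\rho(u_i)$. If $v^0\le0$, then $\alpha(v)\le1$. As $v\to u_j$ with $v^0>0$,

$$M^-(v)=[f(v^-)]_+\to M^-(u_j),\qquad M^+(v)\ge[f(-v^+)]_+\to M^+(u_j)>0.$$

Therefore $\limsup_{v\to u_j}\alpha(v)\le2+\rho(u_j)<\alpha(u_i)$.

*We have $u_i^0=0>u_j^0$.* Here α is continuous at $u_j$, with value $-2+\rho(u_j)$. If $v^0\ge0$, then $\alpha(v)\ge0$. As $v\to u_i$ with $v^0<0$, we have $M^+(v)\to M^+(u_i)$ and $\liminf M^-(v)\ge M^-(u_i)>0$. Therefore $\liminf_{v\to u_i}\alpha(v)\ge-2+\rho(u_i)>\alpha(u_j)$. □

Theorems 10, 14 and 17, together with the scalar loss for height one, give our main conclusion.

**Corollary 18.** *Let h ≥ 1 and m ≥ h + 2. Among convex pairwise losses with arbitrary decoders:*

*(i) the least dimension for minimizer-consistency on $\mathcal P(m,h)$ is exactly h;*

*(ii) the least dimension for edge-consistency on $\mathcal P(m,h)$ is h or h + 1, and equals 1 when h = 1.*

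*For m ≥ 3, the least dimension for edge-consistency on all low-noise distributions on m items lies between m − 2 and m.*

The last statement holds because the full low-noise class is $\mathcal P(m,m-1)$, which contains $\mathcal P(m,m-2)$.

### 3.3. Relationship to prior work

The closest results are the low-noise inconsistency theorems of Duchi et al. (2010) and their strengthening in Duchi et al. (2013, Theorems 2 and 3). They concern convex functions of a scalar score difference, decoded by sorting. On four items, rather than the three used in the 2010 examples, Theorem 10 rules out every bounded-below convex function of two scalar scores, with every decoder. Theorems 10 and 11 carry the obstruction to higher dimensions, and Theorem 17 shows where it ends. Lan et al. (2012) recover consistency of scalar pairwise methods by imposing a different distributional assumption, whereas we retain Eq. (1).

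Without a noise assumption, Calauzènes et al. (2012) rule out convex score-based surrogates for pairwise disagreement, and Ramaswamy and Agarwal (2016) show that convex surrogates need Ω(m²) coordinates in total. No such general bound holds under low noise, where the value-regularized linear loss uses m coordinates. Corollary 18 shows that the pairwise form alone raises the total to (1 + o(1))m².

Ramaswamy et al. (2013) obtain consistent surrogates with coordinates indexed by named pairs of items. Those losses fall outside Definition 2, and Theorem 7 shows that this distinction matters. Vector representations have also been used to model intransitive preferences (Chen & Joachims, 2016; Zhang et al., 2025), through likelihoods that are not jointly convex in the vectors. In our setting the preferences are transitive, and the need for vectors comes from the restrictions on the loss.

Two of our tools have established antecedents. Perturbing a distribution while preserving a subgradient optimality condition underlies the lower bounds of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021). Lemma 6(ii) is a version of that device, which we apply to a single item's vector along a nested sequence of distributions. Lemma 5 is a weighted analogue of the reduction of linear programs by equitable partitions (Grohe et al., 2014).

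## 4. Discussion

Convexity and decomposition along edges are compatible with low-noise consistency. When the same function is applied to every pair, the price is one coordinate per item for each level of the preference order, up to an additive constant.

Three questions remain. First, our bounds for edge-consistency differ by one when h ≥ 2, and Theorem 14 shows that any improvement of the lower bound must use approximate minimizers. Second, our constructions establish consistency but give no useful rate. Products of gates can be extremely small and the score in Eq. (10) is discontinuous, so we make no claim about finite-sample performance. Third, Theorem 10 uses the fact that ϕ ignores the identities of the items. We do not know the optimal dimension when each pair may have its own convex loss.

## A. Auxiliary Proofs

**Proof of Lemma 5** Let $v_S=\sum_{i\in S}\lambda_iu_i/\lambda(S)$. When $a(S,S')>0$, Eq. (3) says that the probability distribution $a_{ij}/a(S,S')$ on $S\times S'$ has marginals proportional to λ. Jensen's inequality gives

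$$\sum_{i\in S,\,j\in S'}a_{ij}\,\phi(u_i,u_j)\ge a(S,S')\,\phi(v_S,v_{S'}).$$

Summing over S and S′ yields $W(a,\boldsymbol u)\ge W(\bar a,\boldsymbol v)$. The right side is the value of $W(a,\cdot)$ when each item receives the vector of its class. All the assertions follow. □

**Proof of Lemma 6** Adding a constant, we may assume ϕ ≥ 0.

(i) Introduce a separate variable $z_{ij}\in\mathbb R^{2k}$ for each pair in the support of a, and let $\Phi(z)=\sum a_{ij}\phi(z_{ij})$. This finite convex function is at least $W^*(a)$ on the subspace V of points of the form $z_{ij}=(u_i,u_j)$. By the Hahn–Banach theorem, Φ has an affine minorant

$$c+\sum a_{ij}\langle\zeta_{ij},z_{ij}\rangle$$

that equals $W^*(a)$ on V. Put $c_{ij}=\inf_z\{\phi(z)-\langle\zeta_{ij},z\rangle\}$. Minimizing over the variables separately gives $\sum a_{ij}c_{ij}\ge c$, so every $c_{ij}$ is finite.

The functions $A_{ij}=c_{ij}+\langle\zeta_{ij},\cdot\rangle$ are minorants of ϕ. On V, their weighted sum is a constant that is at least $W^*(a)$ and nowhere exceeds Φ. It therefore equals $W^*(a)$.

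If a is equitable, take a certificate for $\bar a$ and set $A_{ij}=A_{SS'}$ for $i\in S$ and $j\in S'$. By Eq. (3), the coefficient of $u_i$ in $\sum a_{ij}A_{ij}(u_i,u_j)$ is $\lambda_i/\lambda(S)$ times the coefficient of $v_S$ in the quotient sum, which is zero. The constant term is $W^*(\bar a)=W^*(a)$.

(ii) The slacks $\phi(u_i,u_j)-A_{ij}(u_i,u_j)$ are nonnegative, and their a-weighted sum is $W(a,\boldsymbol u)-W^*(a)$. Along a minimizing sequence for a, each slack thus tends to zero. Since $W(b,\boldsymbol u)$ is a constant plus the b-weighted sum of the slacks, the sequence is minimizing for b.

(iii) For each δ ∈ (0, 1), eventually $(1-\delta)a\le a^{(n)}\le(1+\delta)a$ entrywise. As ϕ ≥ 0, it follows that $W^*(a^{(n)})\to W^*(a)$.

The intercepts satisfy $c_{ij}^{(n)}\le\phi(0,0)$ and $\sum a_{ij}^{(n)}c_{ij}^{(n)}=W^*(a^{(n)})\ge0$. The weights converge to positive limits, so the intercepts are bounded. Evaluating each minorant on the unit ball gives

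$$\big\|(g_{ij}^{(n)},g_{ij}'^{(n)})\big\|\le\max_{\|z\|\le1}\phi(z)-c_{ij}^{(n)},$$

so the slopes are bounded too. A subsequence therefore converges, and both defining properties of a certificate pass to the limit. □

**Proof of Lemma 8** On the three-item block $B_{h-1}$, set $\mu_{il}=\lambda_i+\lambda_l-\lambda_j$ for i ≠ l, where j is the third item. These entries are positive because all the λ's lie in (m, 2m]. Within the block, column l sums to $2\lambda_l$, so we take $\nu_{h-1}=2$.

For $j=h-1,\dots,1$ in turn, define

$$\theta_j=\frac{\nu_j\lambda_j}{\lambda(B_j)-\lambda_j}>0,\qquad \nu_{j-1}=\nu_j+\theta_j,\qquad \mu_{jl}=\mu_{lj}=\theta_j\lambda_l\quad(l>j).$$

Within $B_{j-1}=\{j\}\cup B_j$, each column $l\in B_j$ sums to $(\nu_j+\theta_j)\lambda_l$. Column j sums to $\theta_j\lambda(B_j)=(\nu_j+\theta_j)\lambda_j$. Both have the required form. □
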